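# Solving Nonnegative Matroid Games in Polylogarithmically Many Rounds using Lexicographically Optimal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games with a nonnegative bilinear loss in which the minimizing player chooses a base of a matroid or polymatroid. The known round bounds of learning algorithms for these games grow polynomially with the rank and with the width. We remove both dependences. Against an arbitrary nonnegative convex strategy set, our algorithm finds an equilibrium with relative error $\epsilon$ in a number of rounds that is polynomial in $1/\epsilon$ and polylogarithmic in the dimensions and the width. A round uses two matrix-vector products and a few separable convex optimizations. This extends the Luby–Nisan theorem on positive linear programs from simplices to all polymatroids. Next, for games between two matroids, we implement the algorithm with nearly linearly many independence queries and arithmetic operations, with no dependence on the width. In particular, every nonnegative spanning tree game can be approximately solved with nearly linear work and polylogarithmic depth. Finally, we show that if the minimizer's polytope is arbitrary, then even a constant-factor approximation requires polynomially many projections.

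**Keywords:** combinatorial games, polymatroids, lexicographically optimal bases, width-independent algorithms, positive linear programs, parallel algorithms

## 1. Introduction

Many zero-sum games have a short description and exponentially many pure strategies. In a spanning tree game, for instance, each player selects a spanning tree of a graph. The row player pays $L_{ij}$ for every edge $i$ of the first tree and every edge $j$ of the second. The expected payment depends only on the marginals of the mixed strategies, so solving such a game amounts to solving

$$\mathrm{val}=\min_{x\in P}\max_{y\in Q}x^TLy=\max_{y\in Q}\min_{x\in P}x^TLy, \tag{1}$$

where $P\subseteq\mathbb R^m_+$ and $Q\subseteq\mathbb R^n_+$ are the convex hulls of the sets $\mathcal U$ and $\mathcal V$ of pure strategies.

Gupta, Goemans and Jaillet (2016) approached (1) in three ways. They implemented mirror descent by projecting onto polymatroid base polytopes, and they implemented multiplicative weights by counting. They also showed that, for a positive diagonal $L$, a symmetric equilibrium of a matroid game is a lexicographically optimal base whenever it exists, so that no learning is needed. They left open whether the combinatorial structure gives an algorithm for general matroid games.

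Learning is slow on these games. Suppose that $L\ge0$ and that we want relative error $\epsilon$. Let $\rho$ be the *width*, the largest payoff divided by $\mathrm{val}$. The bound for multiplicative weights is $O(\rho^2\ln|\mathcal U|/\epsilon^2)$ rounds, and for its optimistic variant it is $O(\rho\ln(|\mathcal U||\mathcal V|)/\epsilon)$. Both factors can be polynomially large. Already for the complete graph on $\nu$ vertices with $L$ the identity, $\rho=\nu/2$ and $\ln|\mathcal U|=(\nu-2)\ln\nu$.

When $P$ and $Q$ are simplices, (1) is a packing linear program, and Luby and Nisan (1993) showed that polylogarithmically many rounds suffice. We prove that the same holds for every polymatroid.

### 1.1 The number of rounds

**First contribution:** We give an algorithm, TWIN-FILL, for the case where $P$ is the base polytope of a polymatroid, $Q\subseteq\mathbb R^n_+$ is *any* compact convex set, and $L\ge 0$. After the payoffs are scaled to be at most one, it reaches relative error $O(\epsilon)$ and additive error $O(\delta)$ in

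$$O\big(\epsilon^{-5}\,\ln m\,\ln n\,\ln(1/\delta)\ln(1/\epsilon)\big)$$

rounds (Theorem 5). The rank and the number of pure strategies do not appear. Taking $\delta=\epsilon\cdot\mathrm{val}$ shows that the scale of the payoffs enters only through a logarithm. When $Q$ is also a base polytope, every nonlinear subproblem is the computation of a lexicographically optimal base. Thus polylogarithmically many such bases approximately solve a general nonnegative matroid game.

### 1.2 The running time

Exact lexicographically optimal bases are expensive, but TWIN-FILL tolerates a small relative error in each coordinate.

**Second contribution:** We obtain this accuracy by running the greedy algorithm on independent exponential weights, whose rates are tuned by a contracting iteration. As a result, a nonnegative game between any two matroids can be solved to within a factor $1+\epsilon$ using $\tilde O(m+n)$ independence queries and $\tilde O(\mathrm{nnz}(L)+m+n)$ other operations (Theorem 9). Here $\tilde O$ hides a polynomial in $\ln(mn)/\epsilon$, and the entries of $L$ are arbitrary nonnegative reals. For graphic and partition matroids the algorithm has depth $\tilde O(1)$.

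### 1.3 The role of the polymatroid

Since $Q$ is arbitrary, one may ask whether $P$ could be arbitrary too.

**Third contribution:** It cannot. If $P$ is a general polytope accessed by exact separable convex minimization, then a constant-factor approximation requires $\Omega(m^{1/5}/\ln m)$ calls, even when $Q$ is a simplex and $L$ is a known 0/1 matrix (Theorem 10).

**Comparison of approaches.** The learning algorithms allow losses of both signs and depend better on $\epsilon$, so they remain preferable when $\epsilon$ is polynomially small. Our algorithm is meant for moderate accuracy on large instances. It does not compute exact equilibria or give a regret guarantee. We have not optimized the polynomial hidden in $\tilde O$, and its degree is large.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4, 5 and 6 contain the three contributions in order. Section 6 can be read directly after Section 3.

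## 2. Related work

General bilinear games can be solved by mirror prox (Nemirovski, 2004) or optimistic multiplicative weights (Rakhlin and Sridharan, 2013). Farina et al. (2022) implement the latter on 0/1 polytopes through kernels. Fan et al. (2025) show that the optimal regret on every set $\mathcal U\subseteq\{0,1\}^m$ is $\Omega(\sqrt{T\ln|\mathcal U|/\ln m})$. Hence an analysis through worst-case regret cannot remove the factor $\ln|\mathcal U|$. For games on simplices, Karmarkar, O'Carroll and Sidford (2026) obtain nearly optimal bounds on the number of matrix-vector products.

Width-independent parallel algorithms are known for explicit packing and covering programs (Luby and Nisan, 1993; Allen-Zhu and Orecchia, 2015) and for mixed packing and covering (Young, 2001; Mahoney et al., 2016). Diakonikolas and Kornowski (2026) study their oracle complexity. Young (2014) treats uncapacitated facility location, a particular game between two partition matroids, by a dedicated argument. These algorithms depend better on $\epsilon$ than ours. The closest result for a nontrivial matroid is that of Chekuri, Quanrud and Torres (2021). They give a sequential nearly linear time algorithm when $P$ is a spanning tree polytope and $Q$ is a simplex. We know of no earlier polylogarithmic round bound or nearly linear time bound for games between two graphic matroids.

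Several of our ingredients come from elsewhere. Jambulapati et al. (2022) and Chen, Sidford and Tu (2023) showed that entropy-regularized maximizers rarely need to be recomputed under deletions. Lemma 4 is a version of their idea with a power regularizer. The levels of Section 3 are the water levels used by Hathcock et al. (2024) for online assignment, where their monotonicity and potentials built from them also appear. Moving in one direction until its marginal value drops by a fixed factor is familiar from parallel submodular maximization (Chekuri and Quanrud, 2019). Our contribution in Section 4 is to couple the two players through a single decreasing vector.

Thorup (2007) approximates the lexicographically optimal base of a graph additively by greedy tree packing, and de Vos and Grilnberger (2025) extend this to matroids. We need relative error under arbitrary weights. The growth argument in Lemma 8 is modeled on arguments for graph orientations (Sawlani and Wang, 2020). Our lower bound follows the pattern of Nemirovski (1994), in which each query uncovers only a few links of a hidden chain.

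## 3. Preliminaries

Let $E=\{1,\dots,m\}$, and assume $m,n\ge2$. Inequalities between vectors are coordinatewise, and $x(S)=\sum_{i\in S}x_i$. We call $z'$ a *$\zeta$-estimate* of $z$, written $z'\approx_\zeta z$, if $e^{-\zeta}z\le z'\le e^{\zeta}z$. Arithmetic operations, powers and draws of exponential random variables have unit cost.

Throughout, $L\ge0$ and $Q\subseteq\mathbb R^n_+$ is nonempty, compact and convex. Define

$$F(x)=\max_{y\in Q}x^TLy,\qquad H(y)=\min_{x\in P}x^TLy .$$

The function $F$ is monotone, subadditive and positively homogeneous on $\mathbb R^m_+$. We have $H(y)\le\mathrm{val}\le F(x)$ for all $x\in P$ and $y\in Q$. So if $F(x)\le(1+\epsilon)H(y)$, both strategies are optimal to within a factor $1+\epsilon$.

Let $f:2^E\to\mathbb R$ be monotone and submodular, with $f(\emptyset)=0$ and $f(\{i\})>0$ for all $i$. Its base polytope is

$$B(f)=\{x\ge0:\ x(E)=f(E),\ x(S)\le f(S)\text{ for all }S\subseteq E\}.$$

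A set $S$ is *tight* for $x$ if $x(S)=f(S)$. We use one published result about these polytopes.

**Theorem 1 (Fujishige, 1980).** *For every $X\in\mathbb R^E_{>0}$ there is a unique $b\in B(f)$ for which all the sets $\{i:b_i/X_i\le t\}$, $t\in\mathbb R$, are tight. It is the minimizer of $\sum_i x_i^2/X_i$ over $B(f)$.*

This point is the *lexicographically optimal base* $b(X)$. It can be computed, for example, by the INC-FIX algorithm of Gupta, Goemans and Jaillet (2016). Taking $t=0$ shows that $b(X)>0$. We call

$$k_i(X)=X_i/b_i(X)$$

the *level* of $i$. Every set $\{i:k_i(X)\ge t\}$ is tight for $b(X)$.

**Lemma 2.**

1. *If $\psi$ is nonincreasing, then $b(X)$ minimizes $\sum_i\psi(k_i(X))\,x_i$ over $x\in B(f)$.*
2. *We have $k(tX)=t\,k(X)$ for $t>0$, and $X\le X'$ implies $k(X)\le k(X')$.*

**Proof.** The objective in part 1 is a multiple of $x(E)$ minus a nonnegative combination of the quantities $x(\{i:k_i\ge t\})$. The point $b(X)$ maximizes each of these quantities.

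Homogeneity follows from $b(tX)=b(X)$. For monotonicity, use primes for the quantities at $X'$, and suppose that $k'_o<k_o=:t$ for some element $o$. Let $U=\{i:k_i\ge t\}$, $U'=\{i:k'_i\ge t\}$ and $Z=U\setminus U'$, so that $o\in Z$. By tightness and submodularity,

$$b(Z)\ge f(U)-f(U\cap U')\ge f(U\cup U')-f(U')\ge b'(Z).$$

But $b'_i>X_i/t\ge b_i$ for all $i\in Z$, a contradiction. ∎

## 4. Equilibria in polylogarithmically many rounds

In this section $P=B(f)$. We scale $f$ and $L$ so that

$$f(E)=1\qquad\text{and}\qquad Ly\le\mathbf 1\ \text{ for all }y\in Q. \tag{2}$$

In particular $F(x)\le x(E)$ for $x\ge0$. Fix $\epsilon,\delta\in(0,1/10]$ and put

$$q=\frac{\ln m}{\epsilon},\qquad p=\frac{\ln n}{\epsilon},\qquad s=\frac{\ln(1/\delta)}{\epsilon}.$$

### 4.1 Prices for the row player

The row player will grow a vector $X$ and finally play $b(X)$. We measure progress by a soft minimum $G$ of the levels, and we put high prices $g$ on elements of low level:

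$$D(X)=\sum_i b_i(X)\,(1+k_i(X))^{-s},\qquad G(X)=D(X)^{-1/s},\qquad g_i(X)=(1+k_i(X))^{-s-1}.$$

**Lemma 3.** *Let $0<X\le X'$. Then:*

1. *$g(X')\le g(X)$. If also $X'\le tX$, then $g(X')\ge t^{-s-1}g(X)$.*
2. *$\min_{x\in P}\langle g(X),x\rangle\ge G(X)^{-s-1}$.*
3. *$G(X')-G(X)\ge G(X)^{s+1}\langle g(X'),X'-X\rangle$.*

**Proof.** Part 1 follows from Lemma 2(2). By Lemma 2(1), the minimum in part 2 equals $\sum_ib_i(1+k_i)^{-s-1}$. Since $b(E)=1$, Jensen's inequality bounds this below by $D(X)^{1+1/s}$.

For part 3, let $\varphi(t)=(1+t)^{-s}$ and $\psi(t)=\varphi(t)-t\varphi'(t)$. Since $\varphi$ is convex, $\psi$ is nonincreasing on $\mathbb R_+$, and the tangent inequality at $k_i(X')$ gives

$$\varphi(k_i(X))\ge\psi(k_i(X'))-s\,g_i(X')\,k_i(X).$$

Multiply by $b_i(X)$, sum over $i$, and apply Lemma 2(1) at $X'$:

$$D(X)\ge\sum_i\psi(k_i(X'))\,b_i(X')-s\langle g(X'),X\rangle=D(X')+s\langle g(X'),X'-X\rangle .$$

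Finally, convexity of $t\mapsto t^{-1/s}$ gives $G(X')-G(X)\ge\frac1s G(X)^{s+1}(D(X)-D(X'))$. ∎

### 4.2 Soft responses for the column player

Let $\theta=p/(p+1)$. For $c\in\mathbb R^n_+$, a *soft response* $y(c)$ is a maximizer of $\sum_j(c_jy_j)^\theta$ over $Q$. Define $N(c)$ so that the maximum equals $N(c)^\theta$. Clearly $N$ is monotone.

If $Q$ is a base polytope and $c>0$, then $y(c)$ is the lexicographically optimal base of $Q$ for the weights $c_j^{\,p}$. Indeed, the $j$th partial derivative at that base is $\theta\,(c_j^{\,p}/y_j)^{1-\theta}$, which is an increasing function of the level. Lemma 2(1) therefore gives the first-order optimality condition.

A soft response is nearly a best response. Moreover, lowering its payoff must lower the potential $N$.

**Lemma 4.** *Let $y=y(c)$. Then:*

1. *$\max_{y'\in Q}\langle c,y'\rangle\le N(c)\le e^{\epsilon}\langle c,y\rangle$.*
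2. *If $0\le c'\le c$ and $\langle c',y\rangle\le(1-\gamma)\langle c,y\rangle$, then $N(c')^p\le(1-e^{-\epsilon}\gamma)\,N(c)^p$.*

**Proof.** For $u\in\mathbb R^n_+$ we have $(\sum u_j)^\theta\le\sum u_j^\theta\le n^{1-\theta}(\sum u_j)^\theta$. Since $n^{(1-\theta)/\theta}=e^\epsilon$, this gives part 1.

For part 2, discard the coordinates $j$ with $c_jy'_j=0$ for all $y'\in Q$. If none remain, the claim is trivial. On the remaining coordinates $y_j>0$, because $t^\theta$ has infinite slope at zero. Let $\mu_j=(c_jy_j)^\theta/N(c)^\theta$ and $\rho_j=c'_j/c_j$. First-order optimality gives $\sum_j\mu_jy'_j/y_j\le1$ for all $y'\in Q$. By Hölder's inequality,

$$\sum_j(c'_jy'_j)^\theta=N(c)^\theta\sum_j\mu_j\rho_j^\theta\Big(\frac{y'_j}{y_j}\Big)^\theta\le N(c)^\theta\Big(\sum_j\mu_j\rho_j^{\,p}\Big)^{1-\theta}.$$

Maximizing over $y'$ and raising to the power $p+1$, we get $N(c')^p\le N(c)^p\sum_j\mu_j\rho_j$, since $\rho_j\le1\le p$.

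Now let $\nu_j=c_jy_j/\langle c,y\rangle$. Then $\mu_j=\nu_j^\theta/\sum_l\nu_l^\theta\ge\nu_j/n^{1-\theta}\ge e^{-\epsilon}\nu_j$. Hence $\sum_j\mu_j(1-\rho_j)\ge e^{-\epsilon}\gamma$. ∎

### 4.3 The algorithm

**Key idea:** Each player accumulates a vector, and neither ever removes anything. The row player accumulates $X$, which lowers an estimate $h$ of the prices $g(X)$. The column player accumulates responses $Y$ of total weight $W$, which raises an estimate $A$ of the losses $LY$. We couple the two by

$$\Phi=\sum_i\Big(\frac{h_i}{A_i}\Big)^q,\qquad v_i=v_i(h,A)=\frac{h_i^{\,q}}{A_i^{\,q+1}}.$$

The vector $v$ concentrates on elements of high price and low loss. In each round the column player responds softly to $v$. If the response does noticeably better than the past average, it is added to $Y$. Otherwise $v$ is a cheap direction and is added to $X$. In both cases *no coordinate of $v$ increases*. This is where we use the polymatroid, and it means that neither kind of step can undo the progress of the other.

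> **Algorithm 1: TWIN-FILL**
>
> Set $X=\frac\delta m\mathbf 1$, $A=\delta\mathbf 1$, $W=1$ and $\lambda=0$. Let $Y=\bar y$ be any point of $Q$, and let $h\approx_\epsilon g(X)$.
>
> **While** $\max_ih_i>\epsilon^{s+1}$:
>
> 1. Compute $\Phi$, $v$, $c=L^Tv$, an estimate $\hat y\approx_\epsilon y(c)$, and $a=L\hat y$.
> 2. **If** $W\langle a,v\rangle>e^{3\epsilon}\Phi$, take a *column step*. Choose $\beta$ satisfying (3). Set $A\leftarrow A+\beta a$, $Y\leftarrow Y+\beta\,y(c)$ and $W\leftarrow W+\beta$.
> 3. **Else** take a *row step*. Let $\lambda'=\min_{x\in P}\langle x,A\rangle/W$. If $\lambda'>\lambda$, set $\lambda\leftarrow\lambda'$ and $\bar y\leftarrow Y/W$. Choose $\alpha,h'$ satisfying (4). Set $X\leftarrow X+\alpha v$ and $h\leftarrow h'$.
>
> **Return** $\bar x=b(X)$ and $\bar y$.

No decision depends on $Y$. If only estimates are available, $Y$ is stored as the list of pairs $(\beta,c)$, and $\bar x$ is represented by $X$.

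**Choice of step sizes:** A column step requires

$$e^{-2\epsilon}\langle a,v\rangle\le\langle a,v(h,A+\beta a)\rangle\le e^{-\epsilon}\langle a,v\rangle. \tag{3}$$

Consider the grid $\beta_l=\frac{\epsilon\delta}{2(q+1)}e^{l\epsilon/(q+1)}$ for $l\ge0$. Since $a\le2\cdot\mathbf 1$ and $A\ge\delta\mathbf 1$, the middle term of (3) is at least $e^{-\epsilon}\langle a,v\rangle$ at $l=0$. It decreases to zero, losing at most a factor $e^\epsilon$ per grid point. So the first $l$ that satisfies the right inequality satisfies both. We find it by doubling and bisection.

A row step requires, with $X'=X+\alpha v$,

$$h'\le h,\qquad h'\approx_\epsilon g(X'),\qquad\langle h',v\rangle\le e^{-\epsilon}\langle h,v\rangle,\qquad\langle g(X'),v\rangle\ge e^{-3\epsilon}\langle h,v\rangle. \tag{4}$$

Let $\alpha_l=\frac{\epsilon\delta}{m(s+1)\max_iv_i}e^{l\epsilon/(s+1)}$. Let $h^{(l)}$ be the coordinatewise minimum of $h$ and an $\epsilon$-estimate of $g(X+\alpha_lv)$. By Lemma 3(1), $h^{(l)}$ satisfies the first two conditions. Call $l$ *good* if it satisfies the third.

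Since $b_i\le1$, we have $g_i(X+\alpha v)\,v_i\le1/\alpha$. Hence every $l$ with $\alpha_l\ge2m/\langle h,v\rangle$ is good. If $0$ is good we take it, and the fourth condition holds because $g(X+\alpha_0v)\ge e^{-\epsilon}g(X)\ge e^{-2\epsilon}h$. Otherwise bisection finds a good $l$ such that $l-1$ is not good. Then

$$\langle g(X+\alpha_lv),v\rangle\ge e^{-\epsilon}\langle g(X+\alpha_{l-1}v),v\rangle\ge e^{-2\epsilon}\langle h^{(l-1)},v\rangle\ge e^{-3\epsilon}\langle h,v\rangle .$$

We can now state the main theorem.

**Theorem 5.** *Let $P=B(f)$, let $Q\subseteq\mathbb R^n_+$ be compact and convex, and let $L\ge0$, scaled as in (2). Then TWIN-FILL stops within*

$$T=O\big(\epsilon^{-5}\ln m\,\ln n\,\ln(1/\delta)\ln(1/\epsilon)\big)$$

*rounds and returns $\bar x\in P$ and $\bar y\in Q$ with*

$$F(\bar x)\le e^{15\epsilon}H(\bar y)+7\delta .$$

*A round uses one product with each of $L$ and $L^T$, one $\epsilon$-estimate of a soft response, at most one run of the greedy algorithm on $P$, $O(\ln T)$ estimates of lexicographically optimal bases of $P$ with accuracy $\epsilon/(s+1)$, and $O((m+n)\ln T)$ further operations.*

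**Proof.** Throughout the algorithm, $h\approx_\epsilon g(X)$ and $Y/W\in Q$. The quantities $X,A,W$ never decrease, and $h,v,c,\Phi$ never increase. Also,

$$A\le\delta\mathbf 1+e^\epsilon LY\le2W\mathbf 1. \tag{5}$$

Write $u_i=h_i/A_i$. By the power mean inequality and $m^{1/q}=e^\epsilon$,

$$u_i\le\Phi^{1/q},\qquad\langle h,v\rangle=\sum_iu_i^{q+1}\ge e^{-\epsilon}\Phi^{1+1/q}. \tag{6}$$

Let $R=s\ln(1/\epsilon)/\epsilon$. We first bound the number of rounds.

**(a)** *The quantity $W^{1+\epsilon}\Phi^{1/q}$ never increases.* This is clear for row steps. In a column step, let $\Phi(t)$ and $v(t)$ be the values at $A+ta$, for $0\le t\le\beta$. By (3) and the test in line 2,

$$\frac{d}{dt}\ln\Phi(t)^{1/q}=-\frac{\langle a,v(t)\rangle}{\Phi(t)}\le-\frac{e^{-2\epsilon}\langle a,v\rangle}{\Phi}\le-\frac{e^{\epsilon}}{W}\le-\frac{1+\epsilon}{W+t}.$$

**(b)** *Whenever $\max_ih_i>\epsilon^{s+1}$, we have $\ln W=O(R)$ and $|\ln\Phi|=O(qR)$.* Initially $\Phi^{1/q}\le e^{2\epsilon}/\delta$. By (5), the hypothesis gives $\Phi^{1/q}\ge\epsilon^{s+1}/(2W)$. So (a) yields $W^\epsilon\le2e^{2\epsilon}\epsilon^{-s-1}/\delta$, and both bounds follow.

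**(c)** *There are $O(qR/\epsilon)$ row steps.* By (6) and (4), a row step decreases $\Phi$ by at least

$$\sum_iu_i^q\Big(1-\frac{h'_i}{h_i}\Big)\ge\Phi^{-1/q}\langle h-h',v\rangle\ge(1-e^{-\epsilon})e^{-\epsilon}\Phi\ge\frac\epsilon2\Phi .$$

Now apply (b).

**(d)** *There are $O(pqR/\epsilon)$ column steps.* Let $c'$ be the value of $L^Tv$ after such a step. By (3), $\langle c-c',\hat y\rangle\ge(1-e^{-\epsilon})\langle c,\hat y\rangle$. Since $c-c'\ge0$, this gives

$$\langle c-c',y(c)\rangle\ge e^{-2\epsilon}(1-e^{-\epsilon})\langle c,y(c)\rangle.$$

By Lemma 4(2), $N(c')^p\le(1-\epsilon/2)N(c)^p$. Row steps do not increase $N(c)$. At the start of a column step, Lemma 4(1) gives

$$\Phi/W\le e^{-\epsilon}\langle a,v\rangle\le N(c)\le e^\epsilon v(E)\le e^\epsilon\Phi/\delta .$$

So $|\ln N(c)^p|=O(pqR)$ by (b), which proves the claim.

Claims (c) and (d) give the bound on $T$.

**(e)** *The step sizes are found in $O(\ln T)$ trials, and $|\ln X_i|=O(qR)$ throughout.* Claim (b) still applies just after a column step, so $\beta\le e^{O(R)}$. By (b) and (6), both $\max_iv_i$ and $1/\langle h,v\rangle$ are at most $e^{O(qR)}$. Thus both searches involve only indices $l\le T^{O(1)}$, and a row step adds at most $e^{O(qR)}$ to each coordinate of $X$.

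We next prove the approximation guarantee.

**(f)** *We always have $\lambda\le e^\epsilon H(\bar y)+\delta$.* This follows from (5), because $W\ge1$ and $x(E)=1$ on $P$.

**(g)** *In a row step, $F(\alpha v)\le e^{10\epsilon}\lambda\,(G(X')-G(X))$, where $\lambda$ has its updated value.* By Lemma 4(1) and the failure of the test in line 2,

$$F(v)\le e^{2\epsilon}\langle a,v\rangle\le e^{5\epsilon}\Phi/W.$$

By (6), $A\ge\Phi^{-1/q}h\ge e^{-\epsilon}\Phi^{-1/q}g(X)$. Lemma 3(2) then gives $\lambda W\ge e^{-\epsilon}\Phi^{-1/q}G(X)^{-s-1}$. Combining these bounds with (6) and (4),

$$F(v)\le e^{6\epsilon}\lambda\,G(X)^{s+1}\Phi^{1+1/q}\le e^{7\epsilon}\lambda\,G(X)^{s+1}\langle h,v\rangle\le e^{10\epsilon}\lambda\,G(X)^{s+1}\langle g(X'),v\rangle .$$

Multiply by $\alpha$ and apply Lemma 3(3).

Now consider the final state, and write $G=G(X)$. Summing (g) over the row steps and using subadditivity, we get

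$$F(X)\le\delta+e^{10\epsilon}\lambda G .$$

The stopping rule gives $1+k_i\ge1/(2\epsilon)$ for all $i$, and hence $G\ge1/(2\epsilon)$. Let $Z=\{i:1+k_i<e^{-\epsilon}G\}$. Since $\bar x(Z)(e^{-\epsilon}G)^{-s}\le D(X)=G^{-s}$, we have $\bar x(Z)\le e^{-\epsilon s}=\delta$. For $i\notin Z$ we have

$$k_i\ge(1-3\epsilon)G\ge e^{-4\epsilon}G\ge1.$$

As $\bar x_i=X_i/k_i$, it follows that

$$F(\bar x)\le\bar x(Z)+\frac{F(X)}{e^{-4\epsilon}G}\le2\delta+e^{14\epsilon}\lambda\le e^{15\epsilon}H(\bar y)+7\delta,$$

where the last step uses (f). ∎

## 5. Matroid games in nearly linear time

Let $M$ be a matroid on $E$ with rank function $r$. Loops belong to no base, so we delete them. In Section 5.1, $b(X)$ and $k(X)$ refer to $f=r$.

### 5.1 Lexicographically optimal bases from independent clocks

Given rates $w\in\mathbb R^E_{>0}$, let each element $i$ arrive at an independent exponential time $\omega_i$ of rate $w_i$. Let $I$ be the base built greedily in order of arrival. Let $\tau_i$ be the first time at which $i$ is spanned by the elements that have arrived, including $i$ itself. Define

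$$z_i(w)=\Pr[i\in I],\qquad t_i(w)=\mathbb E\,\tau_i .$$

One sample of $I$ and of all the $\tau_i$ takes $O(m\ln m)$ independence queries and operations. Indeed, for $i\notin I$, bisection finds the shortest prefix of $I$ that spans $i$.

**Lemma 6.**

1. *$z_i(w)=w_i\,t_i(w)$.*
2. *If $w'\approx_\zeta w$, then $t(w')\approx_\zeta t(w)$.*
3. *$\operatorname{Var}\tau_i\le t_i(w)^2$.*

**Proof.** Let $\tau'_i\in(0,\infty]$ be the first time at which the other elements span $i$. It is independent of $\omega_i$. Almost surely, $\tau_i=\min(\omega_i,\tau'_i)$, and $i\in I$ if and only if $\omega_i<\tau'_i$. Conditioned on $\tau'_i$, both $\Pr[i\in I]$ and $w_i\mathbb E\tau_i$ equal $1-e^{-w_i\tau'_i}$. This proves part 1.

For part 2, couple the clocks by $w_i\omega_i=w'_i\omega'_i$, and note that $\tau_i$ is monotone and homogeneous in $\omega$.

For part 3, regard $\omega_i$ as the first point of a Poisson process. If $\tau_i>\alpha+\beta$, then $i$ is spanned neither by the arrivals in $[0,\alpha]$ nor by those in $(\alpha,\alpha+\beta]$. Hence $\Pr[\tau_i>\alpha+\beta]\le\Pr[\tau_i>\alpha]\Pr[\tau_i>\beta]$. Integrating over $\alpha,\beta\ge0$ gives $\frac12\mathbb E\tau_i^2\le t_i^2$. ∎

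**Theorem 7.** *Let $X>0$, let $\zeta,\pi\in(0,1/2]$, and let $\Lambda=\ln(m\max_iX_i/\min_iX_i)$. Using $\mathrm{poly}(\Lambda/\zeta)\ln(1/\pi)$ samples, we can compute, with probability at least $1-\pi$, a $\zeta$-estimate of $b(X)$ and rates $w$ with $z(w)\approx_{2\zeta}b(X)$.*

Scale $X$ so that $\max_iX_i=1$, and set

$$\vartheta=\frac{\zeta e^{-\Lambda}}{16m},\qquad\sigma=\frac{\zeta^2}{20\Lambda},\qquad\kappa=\frac{2\ln(2m/\vartheta)}{\sigma}.$$

The proof relies on the following approximate optimality condition.

**Lemma 8.** *Let $\tilde k_i=w_i^{1/\kappa}$. If $z_i(w)\,\tilde k_i\approx_{\zeta/8}X_i$ for all $i$, then $\tilde k\approx_\zeta k(X)$.*

**Proof.** Write $b$, $k$ and $z$ for $b(X)$, $k(X)$ and $z(w)$. The elements of highest level form a tight set of rank at least one, so $k_i\le X(E)\le m$ for all $i$. Therefore

$$e^{-\Lambda}\le b(Z)\le m\le e^{\Lambda}\qquad\text{for every nonempty }Z\subseteq E. \tag{7}$$

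With probability at least $1-\vartheta$, all the numbers $w_i\omega_i$ lie strictly between $\vartheta/(2m)$ and $2m/\vartheta$. Call this the good event. In it, $i$ arrives before $i'$ whenever $\tilde k_i\ge e^\sigma\tilde k_{i'}$.

Let $l^*=\lfloor10\Lambda/\zeta\rfloor$, so that $l^*\sigma\le\zeta/2$ and $l^*\zeta/4>2\Lambda$. Suppose that the conclusion fails at an element $o$. We construct sets $Z_0,\dots,Z_{l^*}$ containing $o$ with $b(Z_{l+1})\ge e^{\zeta/4}b(Z_l)$, which contradicts (7).

**(A) The case $\tilde k_o>e^\zeta k_o$.** Take the tight set $U=\{i:k_i>k_o\}$, and let

$$Z_l=\{i\notin U:\tilde k_i\ge e^{\zeta-l\sigma}k_o\}.$$

On these sets $\tilde k_i\ge e^{\zeta/2}k_i$, and so $b_i\ge e^{3\zeta/8}z_i$. In the good event, every element outside $U\cup Z_{l+1}$ arrives after all of $Z_l$. Then $I\cap(U\cup Z_{l+1})$ spans $Z_l$, and

$$|I\cap Z_{l+1}|\ge r(U\cup Z_l)-r(U)\ge b(Z_l).$$

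Taking expectations,

$$b(Z_{l+1})\ge e^{3\zeta/8}z(Z_{l+1})\ge e^{3\zeta/8}(1-\vartheta)\,b(Z_l)\ge e^{\zeta/4}b(Z_l).$$

**(B) The case $\tilde k_o<e^{-\zeta}k_o$.** Take the tight set $U=\{i:k_i\ge k_o\}$, and let

$$Z_l=\{i\in U:\tilde k_i\le e^{-\zeta+l\sigma}k_o\}.$$

On these sets $z_i\ge e^{3\zeta/8}b_i$. In the good event, all of $U\setminus Z_{l+1}$ arrives before any element of $Z_l$. Then

$$|I\cap Z_l|\le r(U)-r(U\setminus Z_{l+1})\le b(Z_{l+1}).$$

Taking expectations and using (7),

$$b(Z_{l+1})\ge z(Z_l)-\vartheta m\ge(e^{3\zeta/8}-\zeta/16)\,b(Z_l)\ge e^{\zeta/4}b(Z_l).\qquad∎$$

**Proof of Theorem 7.** Let $d(w,w')=\max_i|\ln(w_i/w'_i)|$, and define

$$\Gamma_i(w)=\big(X_i/t_i(w)\big)^{\kappa/(\kappa+1)}.$$

By Lemma 6(2), $\Gamma$ contracts $d$ by the factor $\kappa/(\kappa+1)$. Let $\xi=\zeta/(64(\kappa+1))$. By Lemma 6(3), a median of sample means gives a $\xi$-estimate of $\Gamma(w)$ from $O(\xi^{-2}\ln(m/\pi'))$ samples, with failure probability $\pi'$.

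Start at $w=\mathbf 1$ and repeatedly replace $w$ by such an estimate. Let $d_l$ be the value of $d(w,\Gamma(w))$ after $l$ iterations. Since $1/m\le t_i(\mathbf 1)\le1$, we have $d_0\le\Lambda$. The triangle inequality gives $d_{l+1}\le\frac{\kappa}{\kappa+1}d_l+2\xi$. So $d_l\le\zeta/16$ for $l=\lceil(\kappa+1)\ln(32\Lambda/\zeta)\rceil$, and we take $\pi'=\pi/l$. By Lemma 6(1), the final rates satisfy

$$\Big|\ln\frac{z_i(w)\,w_i^{1/\kappa}}{X_i}\Big|=\frac{\kappa+1}{\kappa}\Big|\ln\frac{w_i}{\Gamma_i(w)}\Big|\le\frac\zeta8 .$$

Lemma 8 now shows that $(X_i/w_i^{1/\kappa})_i\approx_\zeta b(X)$ and that $z(w)\approx_{2\zeta}b(X)$. ∎

### 5.2 Computing equilibria

**Theorem 9.** *Consider a game in which the players choose bases of two matroids, on $m$ and $n$ elements, with loss matrix $L\ge0$. For every $\epsilon\in(0,1)$, a randomized algorithm computes, with probability at least $1-(mn)^{-10}$, mixed strategies whose marginals satisfy*

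$$F(x)\le(1+\epsilon)H(y).$$

*It uses $\tilde O(m+n)$ independence queries and $\tilde O(\mathrm{nnz}(L)+m+n)$ other operations. Each strategy is returned as a sampler that makes one run of the greedy algorithm. If each matroid is graphic or a partition matroid, the total work is $\tilde O(\mathrm{nnz}(L)+m+n)$ and the depth is $\tilde O(1)$.*

**Proof.** It suffices to obtain the ratio $1+O(\epsilon)$ for small $\epsilon$.

*Bounding the entries.* Use the greedy algorithm to find a base $I_0$ of the row matroid that minimizes $\max_{i\in I_0}\max_jL_{ij}$. If the minimum is zero, then $I_0$ and any base of the column matroid form an equilibrium. Otherwise scale $L$ so that the minimum is one. Let $K=m^2n/\epsilon$ and

$$L'_{ij}=\min(L_{ij},K),\qquad L''_{ij}=L'_{ij}+\frac1{m^2n}.$$

Products with $L''$ take $O(\mathrm{nnz}(L)+m+n)$ operations. Let $F'$ and $H'$ be the functions $F$ and $H$ for $L'$. Every column belongs to a base, so

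$$F'(x)\ge x_i\max_jL'_{ij}\qquad\text{for all }i. \tag{8}$$

Every row base contains an element $i$ with $\max_jL'_{ij}\ge1$. Thus (8) gives $F'\ge1/m$ on $P$.

*Solving the bounded game.* Run TWIN-FILL on $L''$. The scaling (2) divides all payoffs by a factor $(mn/\epsilon)^{O(1)}$. So we may take $\delta=(\epsilon/mn)^{O(1)}$ and have additive error at most $\epsilon/m$ in the original units. Then $T=\tilde O(1)$.

Supply all the estimates by Theorem 7, with $\zeta=\epsilon/(s+1)$, fresh randomness, and $\pi$ small enough for a union bound. In every call $\Lambda=\tilde O(1)$. For the row matroid this is claim (e) in the proof of Theorem 5. For the column matroid the weights are $c_j^{\,p}$, and any two entries of $c=L''^Tv$ have ratio at most $1+Km^2n$. This gives the stated costs.

As output, replace $b(X)$ and each $y(c)$ occurring in $\bar y$ by the corresponding clock distribution. This changes $F$ and $H$ by factors of at most $e^{2\zeta}$. The payoffs of $L''$ and $L'$ differ by a constant that is at most $1/m$. Hence the resulting marginals satisfy $F'(x)\le e^{O(\epsilon)}H'(y)+O(\epsilon/m)$. Since $F'(x)\ge1/m$, we get $F'(x)\le(1+O(\epsilon))H'(y)$.

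*Returning to $L$.* Clearly $H(y)\ge H'(y)$. Modify the row sampler so that it plays $I_0$ whenever its base contains an element $i$ with $\max_jL_{ij}>K$. By (8), this happens with probability at most $mF'(x)/K$. The loss of $I_0$ is at most $mn$. So the modified marginals $x^*$ satisfy $F(x^*)\le(1+\epsilon)F'(x)$.

*Depth.* Apart from the greedy runs, the algorithm consists of $\tilde O(1)$ sums, medians, coordinatewise operations and matrix-vector products. In a graph, $I$ is a minimum spanning forest, and $\tau_i$ is the largest clock on the path of $I$ between the ends of $i$. Borůvka's algorithm and pointer jumping compute these with nearly linear work and polylogarithmic depth. For a partition matroid, sorting suffices. ∎

**Applications:** Besides all nonnegative spanning tree games, Theorem 9 solves the following problems to within $1+\epsilon$, with nearly linear work and polylogarithmic depth.

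- *Crossing spanning trees.* Taking $Q$ to be a simplex gives a fractional spanning tree that minimizes the largest of $n$ nonnegative linear loads. Taking a uniform matroid of rank $k$ minimizes the sum of the $k$ largest loads.
- *Facility location with soft capacities.* The linear relaxation asks for a fractional assignment $x$ of clients $i$ to facilities $j$ that minimizes
$$\sum_{i,j}c_{ij}x_{ij}+\sum_jf_j\max\Big(\max_ix_{ij},\ \sum_i\frac{d_i}{u_j}x_{ij}\Big).$$
This is a game between two partition matroids, and $\mathrm{nnz}(L)$ is linear in the number of eligible pairs.

## 6. A lower bound for general polytopes

A *separable oracle* for a polytope $P\subseteq\mathbb R^m_{>0}$ takes convex functions $\phi_1,\dots,\phi_m$ on $(0,\infty)$ and returns an exact minimizer of $\sum_i\phi_i(x_i)$ over $P$. This covers linear optimization, weighted Euclidean projections and entropy projections. TWIN-FILL accesses a base polytope only through minimizations of this form.

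**Theorem 10.** *For every $C\ge1$ and infinitely many $m$, there are a 0/1 matrix $L$, a simplex $Q$, and a family of polytopes $P\subseteq(0,1]^m$ with separable oracles, with the following property. Any randomized algorithm that finds $x\in P$ with $F(x)\le C\cdot\mathrm{val}$ with probability at least $1/2$, for each $P$ in the family, makes $\Omega(m^{1/5}/(C\ln m))$ oracle calls in the worst case.*

**Proof.** Take an integer $\ell\ge40C$, and let $d=10\ell^2$ and $\Delta=\lceil\log_2\ell\rceil$. Arrange the coordinates in $n=\ell(1+\ell d)$ groups with $\ell$ positions each, so that $m=\Theta(\ell^5)$. Let $L$ be the incidence matrix of coordinates and groups. Then $F(x)$ is the largest sum of $x$ over a group.

Distribute the groups uniformly at random among $\ell$ stages. Stage $t$ receives one special group, whose set of coordinates we call $S_t$. It also receives $d$ further groups for each position $a\in\{1,\dots,\ell\}$. The set $U_t$ consists, for every $a$, of the coordinates in position $a$ of these $d$ groups.

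Let $P$ be the set of all $x\in[1/\ell,1]^m$ for which there exist $1=z_0\ge z_1\ge\dots\ge z_\ell=0$ with

$$x_i\ge z_{t-1}-z_t\quad(i\in S_t),\qquad x_i\ge z_t\quad(i\in U_t),\qquad t=1,\dots,\ell.$$

Taking $z_t=1-t/\ell$ shows that $\mathrm{val}\le2$.

Let $P_u\subseteq P$ be obtained by adding the constraint $z_u\le1/\ell$. It depends only on the first $u$ stages, because the later constraints then follow from $x_i\ge1/\ell$. The oracle breaks ties by taking the least $u$ for which $P_u$ contains a minimizer, and returning the lexicographically smallest minimizer in $P_u$.

**Claim.** *Condition on the first $u$ stages, where $u+\Delta\le\ell$, and fix a query. With probability at least $1-\Delta\ell/d$, the set $P_{u+\Delta}$ contains a minimizer over $P$.*

For $z\in[0,1]$, let $\psi_i(z)=\min\{\phi_i(x):\max(z,1/\ell)\le x\le1\}$. This function is convex and nondecreasing. The query amounts to minimizing

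$$\sum_t\Big(\sum_{i\in S_t}\psi_i(z_{t-1}-z_t)+\sum_{i\in U_t}\psi_i(z_t)\Big).$$

For $u<t\le u+\Delta$, let $\gamma_t=2^{u-t}$, and let $\psi'_i(\gamma_t)\ge0$ denote the left derivative. For each position $a$, the special group of stage $t$ and its $d$ groups for position $a$ are exchangeable. At most one of $d+1$ nonnegative numbers can exceed the sum of the others. By a union bound over $a$ and $t$, with probability at least $1-\Delta\ell/d$,

$$\sum_{i\in S_t}\psi'_i(\gamma_t)\le\sum_{i\in U_t}\psi'_i(\gamma_t)\qquad\text{for all }u<t\le u+\Delta. \tag{9}$$

Assume (9). Suppose that an optimal $z$ has $z_{t-1}\le2\gamma_t$, as it does for $t=u+1$. If $z_t>\gamma_t$, replace $z_{t'}$ by $\min(z_{t'},\gamma_t)$ for all $t'\ge t$. No term outside stage $t$ increases. In stage $t$, the arguments on $S_t$ rise by $z_t-\gamma_t$ and stay at most $\gamma_t$. The arguments on $U_t$ fall by the same amount and stay at least $\gamma_t$. By (9) and convexity, the new $z$ is still optimal. By induction, some optimal $z$ has $z_{u+\Delta}\le2^{-\Delta}\le1/\ell$. This proves the claim.

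Now fix the random bits of an algorithm that makes $K$ calls. Put $u=K\Delta$, and suppose that $u+1\le\ell/(4C)$. Consider an ideal run in which the $k$th query is answered over $P_{k\Delta}$, with the same rule for ties. Its $k$th query depends only on the first $(k-1)\Delta$ stages. By the claim, the real and ideal runs agree except with probability at most $u\ell/d\le1/10$.

The output $x$ of the ideal run depends only on the first $u$ stages. Condition on these stages. The output can be correct only if $x\ge0$ and $F(x)\le2C$, so assume both. If $x\in P$, then $z_{t-1}-z_t\le2C/\ell$ for every $t$. Hence $z_{u+1}\ge1/2$, and $x_i\ge1/2$ on all of $U_{u+1}$.

On the other hand, each group has at most $4C$ coordinates with $x_i\ge1/2$. So there is a position $a$ at which at most a fraction $4C/\ell$ of the unassigned groups have such a coordinate. The first group that stage $u+1$ receives for position $a$ is uniform among the unassigned groups. Thus $x\in P$ with probability at most $4C/\ell\le1/10$.

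The algorithm therefore succeeds on a random $P$ with probability at most $1/5$. Success probability $1/2$ on every $P$ requires $K>(\ell/(4C)-1)/\Delta$, which is the stated bound. ∎
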